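# Causal Discovery under Ambiguous Manipulations: A Complete Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Many measured variables are defined as functions of finer quantities, and the result of setting such a variable can depend on how it is set. Spirtes and Scheines (2004) called these manipulations ambiguous. They asked when effects can still be inferred reliably from observational data if ambiguity cannot be excluded in advance. In this paper, we answer the question for inference from conditional independences, allowing hidden confounders and unknown definitions. A partial projection turns ambiguity into a bidirected edge. We use this to prove that a partial ancestral graph excludes ambiguity exactly when every edge between the treatments and the possible remaining causes of the outcome is visible, including edges that point into the treatments. The criterion takes polynomial time to check, and for a single treatment it also identifies the effect. Finally, we show that the full distribution almost never certifies more when its independences are those of a DAG, but can certify more in general.

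## 1. Introduction

Predicting the result of an action requires two judgments. One concerns what causes what. The other concerns whether the action has been described finely enough to have a single result. A physician who lowers total cholesterol may lower either HDL or LDL, and the consequences for heart disease differ.

The first judgment has a mature theory. Under the Markov and faithfulness assumptions, the FCI algorithm recovers a partial ancestral graph (PAG), which summarizes the causal structures compatible with the observed independences (Spirtes et al., 2000; Zhang, 2008b). Complete criteria determine which effects are identifiable from a PAG (Perković et al., 2018; Jaber et al., 2019). All of these results presuppose that setting a measured variable has one meaning.

The second judgment is the subject of causal abstraction (Rubenstein et al., 2017; Beckers & Halpern, 2019). Recently, Xia and Bareinboim (2025) introduced *partial projections* for abstractions that discard causally relevant information. A variable is split into an observed part and a residual, and the residual is moved into the exogenous space, where it creates new edges. Their inference results take the graph and the set of lossy variables as given.

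An analyst with only observational data knows neither. Spirtes and Scheines (2004), who introduced the cholesterol example, raised the question of characterizing when reliable inference remains possible in this situation, and they studied it through examples. To our knowledge, no sound and complete criterion has been given.

In this paper, we give one. The edges created by a partial projection have observable consequences, so data can sometimes prove that no residual reaches the outcome. Conversely, wherever the independences leave room for such an edge, we can build a residual that makes the manipulation ambiguous.

Sec. 2 formalizes the problem and solves it for a known diagram. Sec. 3 gives the criterion for PAGs, a formula for the effect, and complete criteria under two other conventions about definitions. Sec. 4 examines what the distribution can add to its independences. Proofs are in App. A, and related work is discussed in App. B.

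### 1.1 Preliminaries

All variables have finite domains $\{0,1,\dots\}$ with at least two values. Structural causal models (SCMs) are recursive, with an independent noise for each variable, so unmeasured common causes appear as hidden vertices. There is no selection bias. The measured variables are $\mathbf V$, and the treatments $\mathbf X$ and outcomes $\mathbf Y$ are disjoint nonempty subsets of $\mathbf V$. Every vertex is its own ancestor.

The *diagram* $\mathcal G$ of an SCM is its latent projection onto $\mathbf V$. It has $A\to B$ if there is a directed path from $A$ to $B$ whose interior is hidden. It has $A\leftrightarrow B$ if some hidden vertex has such paths to both.

An *inducing path* is one whose interior vertices are all colliders and ancestors of an endpoint. The maximal ancestral graph (MAG) $M(\mathcal G)$ joins two vertices when $\mathcal G$ has an inducing path between them. The edge is $A\to B$ if $A$ is an ancestor of $B$, and it is bidirected if neither vertex is an ancestor of the other.

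MAGs with the same separations are *equivalent*. The PAG $\mathcal P$ of an equivalence class shows the edge marks shared by all members and puts circles elsewhere. Its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$, and $*$ stands for any mark. A path is *possibly directed* if none of its edges has an arrowhead at its earlier vertex.

**Definition 1** (Visible Edge; Zhang, 2008a). An edge $A\to B$ of a MAG or PAG is *visible* if the graph has a path
$$I\;*\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_k=A,\qquad k\ge1,\tag{1}$$
such that $V_i\to B$ for all $i$ and $I$ is not adjacent to $B$. No other edge is visible. ∎

## 2. Manipulations under Unknown Definitions

We start with a case in which the usual analysis gives a definite and misleading answer.

**Example 1.** Let HDL and LDL be independent, unmeasured fair bits, and let $X=\mathrm{HDL}+\mathrm{LDL}$. A marker $A$ equals HDL with probability 0.9. Independently, heart disease $Y$ equals LDL with probability 0.9.

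The only independence among the measured variables is $A\perp\!\!\!\perp Y$, so the PAG is $A\,\circ\!\!\to X\leftarrow\!\!\circ\,Y$. In no member of the class is $X$ an ancestor of $Y$. The usual prediction for setting $X=1$ is therefore $P(Y=1)=0.5$. However, setting $(\mathrm{HDL},\mathrm{LDL})=(1,0)$ gives 0.1, and setting it to $(0,1)$ gives 0.9. ∎

We formalize the setting as follows.

**Definition 2** (Low-Level Model). A *low-level model* is an SCM over $\mathbf V$ and finitely many hidden variables, in which each measured variable is either *primitive* or *defined*. A defined variable satisfies $X=\tau_X(\mathbf C_X)$ without noise. Its parents $\mathbf C_X$ are hidden and are called its *constituents*. ∎

Constituents may have causes and effects of their own, and they may be shared. A downstream mechanism may read a defined variable, its constituents, or both.

**Definition 3** (Versions and Ambiguity). A *version* of $\mathbf X\gets\mathbf x$ is an intervention that assigns values to the primitive treatments and to the constituents of the defined treatments. The assignment must imply $\mathbf X=\mathbf x$ and have positive observational probability. The manipulation is *unambiguous for* $\mathbf Y$ if all versions give $\mathbf Y$ the same law. ∎

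We write $P(\mathbf y\mid do(\mathbf x))$ for the *ordinary effect*, which overwrites the equations of $\mathbf X$ and leaves the constituents alone. For a defined variable, this is only a formal operation.

**Definition 4** (Explanation and Certification). An *explanation* of a positive distribution $P(\mathbf V)$ is a low-level model with margin $P$ whose separations among $\mathbf V$ are exactly the independences of $P$. A PAG $\mathcal P$ *certifies* $(\mathbf X,\mathbf Y)$ if every manipulation of $\mathbf X$ is unambiguous for $\mathbf Y$ in every explanation with PAG $\mathcal P$. ∎

In words, we make the usual Markov and faithfulness assumptions, counting definitional arrows as arrows. We assume nothing about which variables are defined.

### 2.1 Projecting the Residual

Following Xia and Bareinboim (2025, Prop. 1), view the constituents of $X$ as an observed part $X$ together with a residual. Versions agree on the former and differ on the latter. If the residual keeps its natural value and is projected into the exogenous space, it confounds $X$ with the variables that read it. Xia and Bareinboim note this confounding (App. B.1) and avoid it by redrawing the residual. For us, it is the trace that ambiguity leaves in the data.

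Let the *relevant set* $\mathbf R(\mathcal G)$ consist of the vertices with a directed path to $\mathbf Y$ that avoids $\mathbf X$. It contains $\mathbf Y$ and is disjoint from $\mathbf X$.

**Theorem 1** (Ambiguity and Confounding). *Let $\mathcal G$ be a diagram.*

*(a) Consider a low-level model with diagram $\mathcal G$ in which no defined treatment has a bidirected edge to $\mathbf R(\mathcal G)$. Then every version of $\mathbf X\gets\mathbf x$ gives $\mathbf Y$ the law $P(\mathbf y\mid do(\mathbf x))$.*

*(b) Suppose $X\leftrightarrow W$ for some $X\in\mathbf X$ and $W\in\mathbf R(\mathcal G)$. For any domains of $\mathbf V$ and any $\varepsilon>0$, there is an explanation with diagram $\mathcal G$ in which every $\mathbf X\gets\mathbf x$ has two versions whose laws for $\mathbf Y$ are at total variation distance above $1-\varepsilon$. Its only defined variable is $X$, a modular sum of two constituents.* ∎

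## 3. Inference from an Equivalence Class

Thm. 1 requires the diagram. Given only a PAG, we must decide whether a single compatible diagram can contain both a bidirected edge $X\leftrightarrow W$ and a suitable path from $W$ to $\mathbf Y$.

**Definition 5** (Visible Boundary). Let $\mathbf R(\mathcal P)$ consist of the vertices with a possibly directed path to $\mathbf Y$ that avoids $\mathbf X$. The *boundary* is the set of edges of $\mathcal P$ between $\mathbf X$ and $\mathbf R(\mathcal P)$. It is *visible* if each of its edges is visible, whichever way that edge points. ∎

**Theorem 2** (Soundness and Completeness). *A PAG certifies $(\mathbf X,\mathbf Y)$ if and only if its boundary is visible. If the boundary is visible, every version has the ordinary effect. Otherwise, some explanation with this PAG is ambiguous to the extent stated in Thm. 1(b).* ∎

The test takes polynomial time. One graph search finds $\mathbf R(\mathcal P)$, and one search along bidirected edges decides the visibility of each boundary edge.

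After certification, computing the effect is the ordinary PAG identification problem, solved by Jaber et al. (2019). For a single treatment, no second test is needed.

**Theorem 3** (Certification Implies Identification). *Let $\mathbf X=\{X\}$, and suppose the boundary in $\mathcal P$ is visible. Let $\mathbf Z$ be the parents of $X$ in any one MAG of the class. In every explanation with PAG $\mathcal P$, every version of $X\gets x$ gives $\mathbf Y$ the law*
$$\sum_{\mathbf z}P(\mathbf y\mid x,\mathbf z)\,P(\mathbf z).\tag{2}$$
*Here $\mathbf Y$ may overlap $\mathbf Z$.* ∎

In words, independences that show the question to have one answer also supply that answer.

**Example 2.** In Ex. 1, the boundary is the edge $Y\circ\!\!\to X$, so certification fails.

Suppose instead that the independences are those of the DAG with edges $I\to X$, $Z\to X$, $Z\to Y$ and $X\to Y$. The edge $X\to Y$ is visible, and adjustment for $Z$ gives the ordinary effect. Certification still fails because the edge between $Z$ and $X$ is not visible. A constituent of $X$ could act on $Y$ through $Z$.

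Now add two measured roots whose only child is $Z$. Then $Z\to X$ becomes visible, and every way of setting $X=x$ yields $\sum_zP(y\mid x,z)P(z)$. This conclusion is reached without measuring any constituent. ∎

### 3.1 Other Conventions about Definitions

One might hold that a defined variable has no effects of its own, so that its children must read its constituents. One might also allow a constituent to be measured. Both conventions admit complete criteria.

For the first, let $\mathcal G^\dagger_X$ be the diagram obtained by hiding $X$ and giving it a new measured child, again called $X$. This adds the three kinds of edges in the partially projected graph of Xia and Bareinboim (2025, Def. 8). It also replaces each $X\to B$ by $X\leftrightarrow B$.

Call $X$ *dispensable* if, whenever $\mathbf Z\cup\{X\}$ separates two other vertices, $\mathbf Z$ separates them too. This property depends only on the PAG.

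**Proposition 1** (Undetectable Projection). *$\mathcal G^\dagger_X$ has the same separations as $\mathcal G$ if and only if $X$ is dispensable.* ∎

Dispensability is therefore decided by one equivalence test, which takes polynomial time (Ali et al., 2009).

**Theorem 4** (Other Conventions).

*(a) If defined variables must be childless, $\mathcal P$ certifies $(\mathbf X,\mathbf Y)$ if and only if every boundary edge at a dispensable treatment is visible.*

*(b) If Def. 2 is instead widened to allow primitive measured variables as constituents, $\mathcal P$ certifies $(\mathbf X,\mathbf Y)$ if and only if every boundary edge is visible and points out of $\mathbf X$.* ∎

## 4. Beyond Conditional Independence

Thm. 2 is complete in the usual sense of causal discovery: no sound method that uses only the independences can certify more. We now ask whether a method that uses all of $P$ can. For the independences of a DAG, it almost never can.

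**Theorem 5** (Completeness at Almost Every Distribution). *Let $\mathcal P$ be the PAG of a DAG over $\mathbf V$, and suppose its boundary is not visible. For almost every choice of probability tables for that DAG, the resulting $P$ has an explanation in which every manipulation of $\mathbf X$ is ambiguous for $\mathbf Y$. Its only hidden variables are two constituents of one treatment.* ∎

This does not extend to all PAGs. Consider the DAG $\mathcal D_0$ on eight binary measured variables with edges
$$K_1\to K\leftarrow K_2,\qquad K\to X,\,T,\,Y,\qquad X\to T,\,Y,\qquad J\to E.\tag{3}$$
It also has a four-valued hidden parent $\Lambda$ of $E,X,T$ and a binary hidden parent of $E,Y$.

**Theorem 6** (Certification by Inequalities). *The PAG of $\mathcal D_0$ neither certifies $(X,Y)$ nor determines whether $X$ is an ancestor of $Y$. Nevertheless, for almost all tables in a nonempty open set, $\mathcal D_0$ is an explanation of its margin $P$, and in every explanation of $P$:*

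1. *the diagram contains $X\to Y$;*
2. *every version of $X\gets x$ gives $Y$ the law $\sum_kP(y\mid x,k)P(k)$.* ∎

In words, the strength of the correlations forces a hidden common cause of $X$ and $T$, which leaves no room for one of $X$ and $Y$. No assumption beyond ordinary faithfulness is used.

## 5. Conclusion

Projecting the residual of a defined variable reduces ambiguity to confounding (Thm. 1). This gives a complete criterion for the problem of Spirtes and Scheines at the level of conditional independences (Thms. 2 and 4), and a formula for every certified single-treatment effect (Thm. 3). The criterion is generically optimal among all observational methods for the independences of a DAG (Thm. 5), while inequalities can improve on it for other PAGs (Thm. 6).

## A. Proofs

### A.1 Background Results

We use the following published facts.

**(F1)** The underlying DAG, its diagram $\mathcal G$, and $M(\mathcal G)$ have the same separations and ancestor relations among $\mathbf V$. MAGs are exactly the simple mixed graphs with no directed cycle, no bidirected edge between a vertex and its ancestor, and no inducing path between nonadjacent vertices (Verma & Pearl, 1990; Richardson & Spirtes, 2002).

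**(F2)** A path $(I,V_1,\dots,V_j,A,B)$ with $j\ge1$ is *discriminating* for $A$ if $I,B$ are nonadjacent and each $V_i$ is a collider on the path and a parent of $B$. Two MAGs are equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on whether $A$ is a collider on each path that is discriminating for $A$ in both (Spirtes & Richardson, 1997).

**(F3)** In a PAG, $A\,*\!\!\to B\,\circ\!\!-\!\!*\,C$ implies $A\,*\!\!\to C$. If moreover $A\to B$, the edge between $A$ and $C$ is not bidirected (Zhang, 2008b, Lemma A.1).

**(F4)** The $\circ\!\!-\!\!\circ$ edges of a PAG form a chordal graph. Orienting this graph acyclically without unshielded colliders, and turning each $\circ\!\!\to$ into $\to$, gives a MAG in the class (Zhang, 2008b, Thm. 2). By chordality, any one vertex in each component can be chosen as a source.

**(F5)** Any two equivalent MAGs are linked by a sequence of equivalent MAGs in which each step exchanges one edge $A\to B$ with $A\leftrightarrow B$, in either direction (Zhang & Spirtes, 2005).

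**(F6)** For any DAG and any finite domains of size at least two, almost all probability tables give a faithful distribution (Meek, 1995).

We also use the back-door theorem (Pearl, 2009) and the composition, weak union and weak transitivity properties of separation (Pearl, 1988). Recall that an open path lies among the ancestors of its endpoints and of the conditioning set.

Every directed edge of $\mathcal G$ is an edge of $M(\mathcal G)$. Hence
$$\mathbf R(\mathcal G)\subseteq\mathbf R(M(\mathcal G))\subseteq\mathbf R(\mathcal P).\tag{4}$$
An edge that is visible in $\mathcal P$ is visible in every MAG of the class.

The next two lemmas are due to Zhang (2008a, Lemmas 9 and 10). We prove them in the form we need.

**Lemma 1.** *If $\mathcal G$ has an inducing path between $A$ and $B$ with arrowheads at both ends, the edge between them in $M(\mathcal G)$ is not visible.*

*Proof.* Suppose $A\to B$ is visible through (1). Each edge of (1) comes from an inducing path of $\mathcal G$. An inducing path with a tail at one endpoint makes that endpoint an ancestor of the other. These paths therefore have arrowheads at the $V_i$.

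Concatenate them with the given path. The result is a walk from $I$ to $B$ whose interior vertices are all colliders and ancestors of $I$ or $B$. Removing loops gives an inducing path, so $I$ and $B$ are adjacent, a contradiction. The case $B\to A$ is symmetric. ∎

**Lemma 2.** *Let $A\to B$ be an edge of a MAG $M$ that is not visible.*

*(a) If a path of the form (1) has $V_i\to B$ for all $i$, then $I\,*\!\!\to B$.*

*(b) The diagram obtained by adding $A\leftrightarrow B$ to $M$ has MAG $M$.*

*Proof.* (a) Since $V_1\to B$, we have $I\ne B$. They are adjacent because $A\to B$ is not visible. An edge $B\to I$ would make $V_1$ an ancestor of $I$, contradicting $I\,*\!\!\to V_1$.

(b) Ancestor relations are unchanged. It suffices to replace each inducing path that uses the new edge by an inducing path of $M$ with the same endpoints. Read the path so that $A$ precedes $B$. If it starts at $A$, substitute $A\to B$ for the new edge.

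Otherwise it begins $V_0\,*\!\!\to V_1\leftrightarrow\cdots\leftrightarrow V_k=A\leftrightarrow B$. Apply (a) to $V_{k-1},V_{k-2},\dots$ for as long as these vertices turn out to be parents of $B$. We reach either an edge $V_i\leftrightarrow B$ with $0<i<k$ or an edge $V_0\,*\!\!\to B$. Taking that edge as a shortcut gives the required path. ∎

### A.2 Proofs of Sec. 2

**Proof of Theorem 1.** (a) A version forces $\mathbf X=\mathbf x$, so its outcome is unchanged if we also overwrite the equations of $\mathbf X$ by $\mathbf x$.

Suppose a constituent of a treatment $X$ had a directed path to $\mathbf Y$ avoiding $\mathbf X$. The first measured vertex $W$ on that path would lie in $\mathbf R(\mathcal G)$ and satisfy $X\leftrightarrow W$, which is excluded. Once $\mathbf X$ is overwritten, the interventions on constituents can therefore be dropped without changing $\mathbf Y$, for every value of the noises.

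(b) Let $\mathcal D$ be the DAG obtained from $\mathcal G$ by replacing each bidirected edge with a binary hidden parent. Identify the domain of $X$ with $\mathbb Z_m$, and add hidden variables $C_1,C_2\in\mathbb Z_m$ as follows:

- $C_1$ takes over the parents of $X$.
- $C_2$ is a root with children $C_1$, $W$ and $X$.
- $X=C_1+C_2\bmod m$.

The new graph is acyclic and has diagram $\mathcal G$. Its parameters are the tables of all vertices other than $X$. Positive tables make $P$ positive and give positive probability to every assignment of $C_1,C_2$ and the other treatments.

This family contains every margin of $\mathcal D$. Indeed, let $W$ ignore $C_2$, draw $X'$ from the original table of $X$, and set $C_1=X'-C_2$. By (F6), each independence not implied by $\mathcal G$ therefore fails somewhere in the family. Independences are polynomial conditions on the tables, so almost all tables give an explanation.

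Finally, choose a directed path from $W$ to some $Y_0\in\mathbf Y$ avoiding $\mathbf X$. Consider tables in which $W=\mathbf 1\{C_2=1\}$ and each later vertex of the path copies its predecessor. The interventions $(C_1,C_2)=(x,0)$ and $(x-1,1)$ give $Y_0=0$ and $Y_0=1$, whatever the values of the other treatments. By continuity, any sufficiently close tables that give an explanation prove the claim. ∎

### A.3 Proofs of Sec. 3

The following lemma realizes the two ingredients of Thm. 1(b) in the same graph.

**Lemma 3.** *Let $X\in\mathbf X$ be adjacent to $W\in\mathbf R(\mathcal P)$. There is a MAG $M$ in the class such that:*

1. *every bidirected edge of $M$ is bidirected in $\mathcal P$;*
2. *$W\in\mathbf R(M)$;*
3. *the edge between $X$ and $W$ is visible in $M$ only if it is visible in $\mathcal P$.*

*Proof.* Apply (F4) with $W$ as a source of its circle component. If $X$ lies in a different component, make it a source as well. Property 1 is immediate.

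*Property 2.* Take a shortest possibly directed path $W=W_0,\dots,W_n\in\mathbf Y$ avoiding $\mathbf X$. Suppose it is not directed in $M$, and let $W_i\leftarrow W_{i+1}$ be its first backward edge. This edge is $\circ\!\!-\!\!\circ$ in $\mathcal P$, and $i\ge1$ because $W$ is a source.

The collider $W_{i-1}\to W_i\leftarrow W_{i+1}$ does not appear in $\mathcal P$, so it is shielded. Since the path is shortest, $W_{i+1}\,*\!\!\to W_{i-1}$ in $\mathcal P$. There are two cases for the preceding edge in $\mathcal P$:

- If $W_{i-1}\,\circ\!\!-\!\!*\,W_i$, then (F3) gives $W_{i+1}\,*\!\!\to W_i$, contradicting the circle at $W_i$.
- If $W_{i-1}\to W_i$, then (F3) forbids the arrowhead at $W_{i-1}$ on its edge with $W_{i+1}$.

Thus the path is directed in $M$.

*Property 3.* If $X\,*\!\!\to W$ in $\mathcal P$, then $X$ and $W$ lie in different circle components. Otherwise, (F3) would propagate an arrowhead from $X$ to each vertex along a circle path from $W$ to $X$. At the last vertex before $X$, this is a contradiction. Consequently, if the edge between $X$ and $W$ is directed in $M$, its tail is one of the chosen sources.

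Write this edge as $A\to B$, and suppose it is visible in $M$ through (1). The bidirected edges of (1) appear in $\mathcal P$. We claim that the arrowhead at $V_1$ on the first edge can also be assumed to appear in $\mathcal P$.

If it does not, then $I\circ\!\!-\!\!\circ V_1$, and $k\ge2$ because $A$ is a source. By (F3), $V_2\,*\!\!\to I$. This edge cannot be $V_2\to I$, since (F3) would then forbid $V_2\leftrightarrow V_1$. It cannot be $V_2\circ\!\!\to I$, since (F3) would then give $V_1\,*\!\!\to I$. Hence $I\leftrightarrow V_2$, and deleting $V_1$ from the path proves the claim.

Now let $M'$ be any MAG in the class. It contains all the arrowheads at the $V_i$ in (1). The unshielded triple $(I,V_1,B)$ is a noncollider, so $V_1\to B$ in $M'$. Inductively, for $i\ge 2$, the path $(I,V_1,\dots,V_i,B)$ is discriminating for $V_i$ in both $M$ and $M'$, and (F2) gives $V_i\to B$ in $M'$. All these edges therefore appear in $\mathcal P$, and $A\to B$ is visible there. ∎

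**Proof of Theorem 2.** Suppose the boundary is visible, and let $\mathcal G$ be the diagram of an explanation. By (4) and Lemma 1, a bidirected edge between $\mathbf X$ and $\mathbf R(\mathcal G)$ would give a boundary edge that is not visible. There is thus no such edge, and Thm. 1(a) applies.

Conversely, suppose a boundary edge between $X$ and $W$ is not visible. Take $M$ from Lemma 3. If the edge is bidirected in $M$, let $\mathcal G=M$. Otherwise, form $\mathcal G$ by adding $X\leftrightarrow W$, which preserves the MAG by Lemma 2(b). In both cases $\mathcal G$ has PAG $\mathcal P$ and satisfies the hypothesis of Thm. 1(b). ∎

**Proof of Theorem 3.** By Thm. 2, it suffices to compute the ordinary effect.

*Step 1: the formula holds for the explanation's own MAG.* Let $\mathcal G$ be its diagram and $\mathbf B$ the ancestors of $X$ other than $X$. Suppose a path from $X$ to $\mathbf Y\setminus\mathbf B$ has an arrowhead at $X$ and is open given $\mathbf B$. The set $\mathbf B$ is closed under taking ancestors, so an interior vertex is a collider exactly when it lies in $\mathbf B$.

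Let $W$ be the first vertex after $X$ outside $\mathbf B$. It is not a parent of its predecessor, so the path begins $X\leftrightarrow\cdots\leftrightarrow W$ with interior in $\mathbf B$. This segment is inducing. No descendant of $W$ lies in $\mathbf B$, so the rest of the path is directed and $W\in\mathbf R(\mathcal G)$. Lemma 1 now contradicts visibility of the boundary.

The back-door theorem therefore applies. Since $\mathbf B$ is unaffected by $do(x)$,
$$P(\mathbf y\mid do(x))=\mathbb E\left[\frac{\mathbf 1\{X=x,\mathbf Y=\mathbf y\}}{P(x\mid\mathbf B)}\right].$$
In $M(\mathcal G)$, every neighbor of $X$ in $\mathbf B$ is a parent of $X$. These parents $\mathbf Z$ separate $X$ from the rest of $\mathbf B$. Hence $P(x\mid\mathbf B)=P(x\mid\mathbf Z)$, which gives (2).

*Step 2: the choice of MAG is immaterial.* By (F5), it suffices to compare equivalent MAGs that differ only in that $M$ has $N\to X$ and $M'$ has $N\leftrightarrow X$. Let $\mathbf Z'$ be the parents of $X$ in $M'$. Let $\mathbf S$ be the ancestors of $\{X\}\cup\mathbf Y$ in $M$. Each member of $\mathbf S$ is an ancestor of $X$ or lies in $\mathbf R(M)$. The following hold in $M$.

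(i) $X$ has no bidirected edge to $\mathbf S$. This follows from (F1) and visibility of the boundary.

(ii) $N\to X$ is not visible. A path (1), followed by $X$, would be an unshielded triple or a discriminating path on which $M$ and $M'$ disagree. Hence $N\notin\mathbf R(M)$, and in particular $N\notin\mathbf Y$.

(iii) $X$ is the only child of $N$ in $\mathbf S$. A child in $\mathbf R(M)$ would contradict (ii). Any other child that is an ancestor of $X$ would make $N$ an ancestor of $X$ in $M'$.

Consider a path from $N$ to $\mathbf Y\setminus\mathbf Z'$ that is open given $\{X\}\cup\mathbf Z'$. It lies in $\mathbf S$.

If it starts with a tail at $N$, then by (iii) and (i) it starts $N\to X\leftarrow Z$ with $Z\in\mathbf Z'$. It is blocked at $Z$.

If it starts with an arrowhead at $N$, then (ii), Lemma 2(a) and (i) make the next vertex a parent of $X$. That vertex lies in $\mathbf Z'$, so it must be a collider, and the same argument applies to the vertex after it. The path never leaves $\mathbf Z'$, a contradiction.

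Thus $N\perp\!\!\!\perp\mathbf Y\setminus\mathbf Z'\mid X,\mathbf Z'$. Summing out $N$ turns (2) for $M$ into (2) for $M'$. ∎

**Proof of Proposition 1.** Conditioning on a childless vertex cannot block a path, so childless vertices are dispensable. Since $X$ is childless in $\mathcal G^\dagger_X$, this proves necessity.

For sufficiency, compare an underlying DAG with the DAG in which $X$ is hidden and has a new measured child. They agree on separations whose conditioning set omits $X$. When the conditioning set contains $X$, every open path of the first remains open in the second.

It remains to suppose that $\mathbf Z\cup\{X\}$ separates $A$ from $B$ in $\mathcal G$, where $X\notin\mathbf Z$. By dispensability, so does $\mathbf Z$. By weak transitivity, $\mathbf Z$ also separates $X$ from one of them, say $A$. By composition, it separates $A$ from $\{B,X\}$. This statement transfers to $\mathcal G^\dagger_X$, where weak union gives the required separation. ∎

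**Proof of Theorem 4.** (a) Under this convention, only dispensable variables can be defined. The soundness argument for Thm. 2 needs visibility only at defined treatments, so it applies.

Conversely, suppose a boundary edge between a dispensable $X$ and some $W$ is not visible. Take the diagram $\mathcal G$ from the proof of Thm. 2. By Prop. 1, $\mathcal G^\dagger_X$ has the same PAG. It retains $X\leftrightarrow W$ and the directed path from $W$ to $\mathbf Y$, and $X$ is childless in it. Apply Thm. 1(b).

(b) Suppose the condition holds. Hidden constituents are handled as in Thm. 2. A measured constituent of a treatment is a parent of that treatment, so by (4) it cannot lie in $\mathbf R(\mathcal G)$. The proof of Thm. 1(a) therefore applies.

Conversely, Thm. 2 covers a boundary that is not visible. The remaining case is a boundary edge $W\to X$ with $X\in\mathbf X$. Take $M$ from Lemma 3, and repeat the construction of Thm. 1(b) with $W$ itself in place of $C_2$. Thus $C_1$ takes over the parents of $X$, and $X=C_1+W\bmod m$. The diagram is $M$, and almost all tables give explanations as before. Near tables that copy $W$ along its path to $\mathbf Y$, the versions $(C_1,W)=(x,0)$ and $(x-1,1)$ differ. ∎

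### A.4 Proofs of Sec. 4

**Proof of Theorem 5.** Choose a boundary edge between $X$ and $W$ that is not visible, and take $M$ from Lemma 3. The PAG has no bidirected edges, so $M$ is a DAG. The positive tables of equivalent DAGs parametrize the same distributions and are related by smooth maps in both directions. We may therefore measure null sets in the tables of $M$.

Let $P$ be positive and faithful to $M$. Add $C_1,C_2$ as in Thm. 1(b). Make $C_2$ uniform and set $C_1=X'-C_2$, with $X'$ drawn from the original table of $X$. Give $W$ the table
$$P(w\mid\mathrm{pa}_W)+\eta\,h(c_2)h(w),$$
where $h(0)=1$, $h(1)=-1$ and $h=0$ elsewhere. This is a positive table for small $\eta>0$.

After summing out $C_1$, only this factor depends on $C_2$, so the margin is exactly $P$. By Lemma 2(b), the model is an explanation of $P$.

Let $Y_0\in\mathbf Y$ end a directed path from $W$ avoiding $\mathbf X$. Under the versions $(x,0)$ and $(x-1,1)$, the probabilities of $Y_0=0$ differ by
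$$2\eta\,\big[P_M(Y_0=0\mid do(\mathbf x,W=0))-P_M(Y_0=0\mid do(\mathbf x,W=1))\big].$$
The bracket is a polynomial in the tables of $M$, and it equals 1 when the path copies $W$. It is therefore nonzero almost everywhere, for each of the finitely many $\mathbf x$. ∎

**Proof of Theorem 6.**

*Step 1: the class.* The diagram of $\mathcal D_0$ consists of (3), the edges $E\leftrightarrow X,T,Y$, and $X\leftrightarrow T$. Only $K$ and $X$ can be colliders with children. The only inducing paths with interior vertices are $K\to X\leftrightarrow T$ and $E\leftrightarrow X\leftrightarrow T$, whose endpoints are already adjacent. The MAG is thus obtained by deleting $X\leftrightarrow T$.

In this MAG, $X\to Y$ is not visible. The arrowheads at $X$ come from $K$ and $E$, both are adjacent to $Y$, and neither extends a path (1). By Thm. 2, the PAG does not certify $(X,Y)$.

Replacing $X\to Y$ by $X\leftrightarrow Y$ gives another MAG with the same unshielded colliders. No discriminating path for $X$ uses this edge. By (F2), the two are equivalent, so ancestry is undetermined.

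*Step 2: the distribution.* Consider tables with $J,K$ fair, $\Lambda=(\lambda_0,\lambda_1)$ uniform on two bits, and
$$E=\lambda_J,\qquad X=\lambda_K,\qquad T=\lambda_{1-K}.$$
All sufficiently close tables satisfy, for $j=0,1$,
$$P(E\ne X\mid J=j,K=j)<\tfrac1{10},\qquad P(E\ne T\mid J=j,K=1-j)<\tfrac1{10}.\tag{5}$$
They also put the law of $(X,T)$ given $K=0$ at total variation distance below $1/10$ from uniform. By (F6), almost all of them give explanations. Fix such a $P$, and let $\mathcal G$ be the diagram of any explanation of it.

*Step 3: the possible edges.* The unshielded triples force the following in $M(\mathcal G)$:

- every edge at $E$ has an arrowhead at $E$, and $E\leftrightarrow X,T,Y$;
- $K_1,K_2$ have arrowheads into $K$, and $K\to X,T,Y$ are visible;
- $X$ is a noncollider between $T$ and $Y$.

Hence, in $\mathcal G$, the vertex $E$ is childless and has no parent other than possibly $J$. By Lemma 1, $K$ has no bidirected edge to $X,T,Y$.

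For each measured $V$, let $U_V$ collect its own noise and the noises of hidden vertices that reach it through hidden vertices. Then $V$ is a function of $U_V$ and its parents in $\mathcal G$. Two such collections are disjoint unless their vertices share a bidirected edge.

Write $X_k,T_k$ for the values of $X,T$ when $K$ is overwritten by $k$. The edges above imply that $K$ is independent of $(J,E,X_0,X_1,T_0,T_1)$, and that $J$ is independent of $(X_0,X_1,T_0,T_1)$. Conditioning on $J=j$ and comparing with $E$, we obtain from (5)
$$\Pr(X_j\ne T_{1-j})<\tfrac15,\qquad j=0,1.\tag{6}$$
The law of $(X_0,T_0)$ is within $1/10$ of uniform. By (6), the laws of $(X_0,X_1)$ and $(T_0,T_1)$ are both at distance below $3/10$ from uniform.

*Step 4: $\mathcal G$ contains $X\leftrightarrow T$.* Suppose it does not.

If $T\to X$ is absent, then $(X_0,X_1)$ is a function of $(U_X,U_Y)$ and is independent of $U_T$. Also, $T_1$ is a function of $(X_1,U_T)$. For a uniform pair $(X_0,X_1)$, such a function would differ from $X_0$ with probability $1/2$. Hence $\Pr(T_1\ne X_0)>1/2-3/10=1/5$, contradicting (6).

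If $T\to X$ is present, then $Y\to X$ is absent, because $X$ is a noncollider between them. Now $(T_0,T_1)$ is a function of $U_T$ and is independent of $U_X$, while $X_1$ is a function of $(T_1,U_X)$. The same argument gives $\Pr(X_1\ne T_0)>1/5$, again contradicting (6).

*Step 5: the conclusion.* The noncollider $X$ is an ancestor of $T$ or $Y$. An edge $Y\to X$ or $Y\leftrightarrow X$, together with $X\leftrightarrow T$, would be an inducing path between the nonadjacent vertices $Y,T$. Neither edge is therefore in $\mathcal G$.

Every path from $X$ to $Y$ with more than one edge reaches $Y$ through the noncollider $K$ or the childless collider $E$. No such path is inducing, so the adjacency of $X$ and $Y$ forces $X\to Y$. All such paths are blocked by $K$, so back-door adjustment for $K$ gives the ordinary effect.

Finally, $\mathbf R(\mathcal G)\subseteq\{Y,K,K_1,K_2\}$, and $X$ has no bidirected edge to this set. By Thm. 1(a), every version has the ordinary effect. ∎

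## B. Extended Discussion

### B.1 Related Works

The problem and the cholesterol example are due to Spirtes and Scheines (2004). The formalization in Defs. 2–4 is ours. VanderWeele and Hernán (2013) interpret effects when several versions of a treatment exist. Zhu et al. (2024) show that confounding among aggregated variables depends on how interventions are realized. Chalupka et al. (2015) construct unambiguous variables from low-level data. Here, no low-level data are available.

The split into an observed part and an exogenous residual, and the edges it creates, come from Xia and Bareinboim (2025). Visibility comes from Zhang (2008a). Orienting a PAG away from a chosen vertex so as to preserve invisibility is a device of Maathuis and Colombo (2015) and Perković et al. (2018), which Lemma 3 applies at two vertices at once. Their criteria concern ordinary effects and ask for visibility only on edges leaving a treatment. Exs. 1 and 2 show that this does not exclude ambiguity.

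Inequality constraints are known to distinguish hidden-variable models with the same independences (Evans, 2016). The use of near-perfect correlations to locate a hidden cause in Thm. 6 is in the spirit of Fritz (2012).

### B.2 Limitations

Faithfulness is a substantive assumption. It excludes, for example, a residual that affects the outcome but produces none of the dependences that its position in the graph allows. We do not assume that constituents form an admissible cluster in the sense of Xia and Bareinboim: in some counterexamples, one constituent affects another through a measured variable. Background knowledge that forbids this may permit further certificates.

Finally, Thms. 2 and 4 are complete for inference from independences. Thm. 6 shows that the full distribution can certify more, and we do not characterize all distributions for which it does.
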